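# The Price of Decomposability in Regularized Tensor Regression and Tensor Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yang, Wang and Tang proposed a tensor bandit algorithm that accepts any weakly decomposable norm as its regularizer. We determine how much can be gained by changing the norm, for order-$N$ tensors of side $d$ and multilinear rank $r$. The answer depends on the decomposability constant $c_R$. At rank one, the best sample-size bound over all norms and all model subspaces is $d^{\Theta(\ell)}$, where $\ell=\min\{N,\log_2\frac{2}{1-c_R}\}$. At $c_R=1$, under a regularity condition met by the standard examples, the best bound is $r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil}$, so square matricization is optimal. For third-order tensors this already happens at $c_R=0.7$. When $c_R$ is free, $N\ge4$ and $d\ge r^{N-1}$, the best bound is $r^2d$, a factor $r$ above the number of parameters. The main lower bounds come from error-correcting codes and Poisson summation.

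## I. Introduction

In a contextual bandit, a learner repeatedly picks an arm on the basis of its features and observes a noisy reward. When the features describe interactions among several entities, such as users, items and times, they form a tensor. The reward parameter then has $d^N$ entries, and learning it from few rounds requires structure such as low multilinear rank.

Li, Yang, Wang and Tang [1] handle such structure with a single algorithm, G-ELTC, built on the regression theory of [2], [3]. The user supplies a weakly decomposable norm. The guarantee depends on three features of that norm: its decomposability constant $c_R$, its compatibility constant $\phi$ and the Gaussian width $w$ of its unit ball. They enter through
$$\Gamma=\phi w^2/c_R^2 .$$
The constants used in [1] for the overlapped nuclear norm give $\Gamma\asymp rd^{N-1}$. The square norm of [4] gives $r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil}$, and the tensor nuclear norm gives $r^{N-1}d$. The number of parameters is only of order $rd+r^N$.

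We ask how small $\Gamma$ can be made. Earlier lower bounds treat particular norms or combinations of given norms (Appendix A), whereas ours treat every norm. Our contributions are the following.

- **Exact decomposability forces the cost of matricization.** Among regular schemes with $c_R$ close to one, the square norm is optimal in both $r$ and $d$ (Theorem 1).
- **The constant $c_R$ controls the exponent of $d$.** Every norm has exponent $\Omega(\min\{N,\log\frac{2}{1-c_R}\})$, and a new norm attains this order at rank one. For fixed $c_R<1$ and any rank, the exponent can be bounded independently of $N$ (Theorem 2).
- **No choice of $c_R$ reaches the parameter count.** For $N\ge4$ and large $d$, the value $r^{N-1}d$ can be lowered to $r^2d$ and no further (Theorem 3).

## II. Preliminaries and Notations

Throughout, $N\ge3$, $d\ge2r$ and $\mathbb V=(\mathbb R^d)^{\otimes N}$. Positive constants $c_N,C_N$ depend only on $N$.

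For $S\subseteq[N]$, the matricization $\mathcal M_S(X)$ has rows indexed by the modes in $S$. We write $\mathcal M_j$ for $\mathcal M_{\{j\}}$. The matrix operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The set $\mathbb T_r$ consists of the tensors with $\operatorname{rank}\mathcal M_j(X)\le r$ for all $j$.

**Definition 1 (Blocks).** Given $\Theta$, let $\mathbb U_j$ be the column space of $\mathcal M_j(\Theta)$. The blocks at $\Theta$ are the mutually orthogonal spaces
$$\mathbb V_S=\bigotimes_{j\in S}\mathbb U_j^\perp\otimes\bigotimes_{j\notin S}\mathbb U_j,\qquad S\subseteq[N].$$
We write $P_i$ for the projection onto the blocks with $|S|=i$, and $P_{\ge k}=\sum_{i\ge k}P_i$.

**Definition 2 (Width and symmetrization).** For a norm $R$ with dual $R^*$, let $w=\mathbb E R^*(Z)$, where $Z\in\mathbb V$ is standard Gaussian. Let $\bar R(X)=\mathbb E_gR(gX)$, where $g$ is Haar distributed on $O(d)^N$ and acts mode by mode.

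**Definition 3 (Gaussian core).** A Gaussian core of order $n$ is a tensor in $(\mathbb R^r)^{\otimes n}$ with independent $\mathcal N(0,r^{-n})$ entries. We regard $\mathbb R^r$ as a subspace of $\mathbb R^d$.

## III. Problem Setting

The reward of context $X_t$ is $\mu(\langle X_t,\Theta^*\rangle)+\varepsilon_t$, with $\Theta^*\in\mathbb T_r$. G-ELTC plays at random for $T_1$ rounds, where $T_1$ is at least a multiple of $\phi w^2$. It then minimizes the negative log-likelihood plus $\lambda R(\Theta)$ and plays greedily afterwards. Its analysis needs the following of $R$.

**Assumption 1 (Weak decomposability).** There are $c_R\in(0,1]$ and $\phi>0$ such that every nonzero $\Theta\in\mathbb T_r$ lies in a subspace $\mathbb A_\Theta$ with
$$R(\Theta+A)\ge R(\Theta)+c_RR(A)\quad\text{for all }A\in\mathbb A_\Theta^\perp, \tag{1}$$
$$R(B)\le\sqrt\phi\,\|B\|_F\quad\text{for all }B\in\mathbb A_\Theta. \tag{2}$$

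We call these data a *scheme of rank $r$*, and put $m=\max_\Theta\dim\mathbb A_\Theta$. The norm need not be symmetric or efficiently computable, and the subspaces are arbitrary.

The squared error bounds of [1], [2] are proportional to $\phi\lambda^2$, with $\lambda$ proportional to $w/c_R$. This is how $\Gamma$ arises.

**Remark 1.** Inequality (1) is what the proof of [1, Theorem 1] uses, and what [2, Lemma 1] verifies for the nuclear norm. The definitions printed in both papers attach $c_R$ to the other term. The two versions agree at $c_R=1$, and Remark 3 covers the printed one.

Two regularity notions will sharpen some of our bounds. A scheme has *block type* if each $\mathbb A_\Theta$ is a sum of blocks at $\Theta$, as in [2], [5], [6]. Its *slack* is
$$\kappa=\phi/\rho^2\ge1,\qquad \rho=\mathbb E\bar R(G),$$
where $G$ is a Gaussian core of order $N$. Bounded slack means that (2) is tight up to a constant at a typical tensor of rank $r$. The constants used for the overlapped, square and tensor nuclear norms all have this property.

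## IV. Main Results

### A. Exact and Nearly Exact Decomposability

Let $Q=r^{\lfloor N/2\rfloor}d^{\lceil N/2\rceil}$.

**Theorem 1 (Optimality of square matricization).** *Consider a scheme of rank $r$ such that either*

*(a) $c_R\ge1-(2N)^{-N}$ and $d\ge2Nr$, or*

*(b) $N=3$ and $c_R\ge0.7$.*

*Then $m\ge c_NQ/\kappa$ and*
$$\phi w^2\ge c_N\max\{Q/\kappa,\ \sqrt{rd\,Q}\}.$$
*If the scheme has block type, then $\phi w^2\ge c_NQ$ whatever its slack. Conversely, the square norm $\|\mathcal M_S(\cdot)\|_*$ with $|S|=\lfloor N/2\rfloor$ gives a scheme with $c_R=1$, $\kappa\le20$ and $\phi w^2\le8Q$.*

For third-order tensors, the nuclear norm achieves $r^2d$ with $c_R=1/2$ [2]. Raising the constant to $0.7$ increases the cost to $rd^2$ for every scheme of block type or bounded slack. The proof also shows that no norm satisfies (1) with $c_R=1$ when $\mathbb A_\Theta$ consists of the blocks with $|S|<N/2$.

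**Remark 2.** The bound on $m$ can limit the estimator itself. Suppose the restriction of $R$ to $\mathbb A_\Theta$ is differentiable at $\Theta$, as for the $\ell_1$, group and matrix nuclear norms. Take fewer than $\dim\mathbb A_\Theta$ independent spherical contexts. Almost surely, their projections onto $\mathbb A_\Theta$ do not span the nonzero gradient. Some direction orthogonal to all contexts then decreases $R$, so norm minimization fails even without noise.

### B. The Trade-off in the Decomposability Constant

The next theorem needs no regularity condition. Put
$$\ell=\min\Big\{N,\ \log_2\frac{2}{1-c_R}\Big\}.$$

**Theorem 2 (The exponent of $d$).** *Let $0<c_R\le1$.*

*(a) Every scheme of rank $r$ with constant $c_R$ satisfies $\phi w^2\ge c_N(rd)^{\ell/20}$.*

*(b) Some scheme of rank one with constant $c_R$ satisfies $\phi w^2\le Cd^{4\ell}$, where $C$ depends only on $N$ and $c_R$.*

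*(c) For every $r$, some scheme of rank $r$ with constant $c_R$ satisfies $\phi w^2\le C_Nr^Nd^{C_0\ell^2}$, where $C_0$ is absolute.*

In the guarantees of [1], [2], a value of $c_R$ between $1/2$ and $1$ affects only constant factors. Theorem 2 shows that it nevertheless decides which powers of $d$ are available.

### C. Dependence on the Rank

We now allow $c_R$ to be small and to depend on $r$ and $d$.

**Theorem 3 (The best weakly decomposable norm).** *Every scheme of rank $r$ satisfies*
$$\Gamma\ge \tfrac1{160}\,r^{\min\{2,N/2\}}\,d,$$
*and some scheme satisfies $\Gamma\le C_Nr^2(d+r^{N-1})$. Hence $\inf\Gamma\asymp_N r^2d$ when $N\ge4$ and $d\ge r^{N-1}$.*

Raskutti, Yuan and Chen [2] note that they know of no convex regularizer matching the minimax rate for low-rank tensor regression. For $d\ge r^{N-1}$ and growing $r$, Theorem 3 shows that their general risk bound cannot certify that rate for any norm.

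### D. Regret Analysis

Take the identity link, standard Gaussian noise and independent contexts uniform on the unit sphere. The regret bound of [1, Theorem 2] then reads
$$2T_1+12\,T\,d^{N/2}\,\frac{(1+c_R)\sqrt\phi\,\lambda}{3+c_R},\qquad \lambda\ge\frac{3+c_R}{2c_R}R^*\Big(\frac1{T_1}\sum_{t\le T_1}\varepsilon_tX_t\Big).$$
Let $B_T$ be its expectation at the smallest admissible $\lambda$, minimized over $T_1$.

**Corollary 1.** *For $T\ge\Gamma$ we have $B_T\asymp\Gamma^{1/3}T^{2/3}$. For large $T$, the best value over each class of schemes is therefore as follows, up to factors independent of $r,d,T$.*

| Class of schemes | Best $B_T/T^{2/3}$ |
|---|---|
| $c_R=1$, $\kappa\le20$, $d\ge2Nr$ | $r^{\lfloor N/2\rfloor/3}d^{\lceil N/2\rceil/3}$ |
| fixed $c_R$, $r=1$ | $d^{\Theta(\ell)}$ |
| all schemes, $N\ge4$, $d\ge r^{N-1}$ | $r^{2/3}d^{1/3}$ |

The coefficient stated in [1, Corollary 1] is $r^{1/3}d^{N/3}$, up to logarithms. Our corollary evaluates the expression as printed in [1]. It does not rely on the proof of that bound, and it is not a statement about minimax regret.

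## V. Conclusion

The choice of norm changes the guarantees of this framework by polynomial factors, within limits set by the decomposability constant. Three questions remain open:

- whether the regularity condition is needed for the exact rate $Q$ at $c_R=1$;
- whether $\ell^2$ can be replaced by $\ell$ in Theorem 2(c);
- where $\inf\Gamma$ lies between $r^{3/2}d$ and $r^2d$ when $N=3$.

We do not claim that the norms in Theorems 2 and 3 can be evaluated efficiently.

## Appendix A. Related Works

Decomposability was introduced in [3], weakened in [7] and applied to tensors in [2]. The closest earlier obstructions concern the tensor nuclear norm. Yuan and Zhang [5] give a counterexample to $c_R=1$ for its usual subspaces. Guan, Jiang and Li [6] determine maximal subspaces on which it is fully decomposable. Theorem 1 shows that the obstruction survives every change of norm.

Lower bounds for combinations of prescribed norms, including nuclear norms of matricizations, appear in [4], [8], [9]. They exploit the geometry of the given norms. We know of no earlier lower bound for tensors that starts from decomposability alone. Bandit algorithms outside this framework can achieve square-root regret [17], and our results do not restrict them.

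Several ingredients are borrowed. Derksen [10] uses the Fourier decomposition of group tensors to compute nuclear norms, and our code tensors extend that example. Poisson summation, Reed–Solomon codes and the Gilbert–Varshamov argument are classical [11]. The complex nuclear norm is studied in [10], [12]. The norm of Theorem 3 is an atomic norm [13] whose atoms are restricted to the model, in the spirit of [14]. The upper bound in Theorem 1 is essentially that of [4].

## Appendix B. Auxiliary Lemmas

We use the following standard facts.

- A centered Gaussian vector satisfies $\mathbb E\|z\|_2\ge(\frac2\pi\mathbb E\|z\|_2^2)^{1/2}$.
- A $p\times p'$ standard Gaussian matrix has mean operator norm at most $\sqrt p+\sqrt{p'}$ [16].
- If $U,V$ have equally many orthonormal columns, then
$$\|X\|_*\ge\langle UV^\top,X\rangle+\|(I-UU^\top)X(I-VV^\top)\|_* . \tag{3}$$

**Lemma 1.** *(a) Let $G$ be a Gaussian core of order $n$, and let $s=\min\{|S|,n-|S|\}$. Then $\mathbb E\|\mathcal M_S(G)\|\le2r^{-s/2}$ and $\mathbb E\|\mathcal M_S(G)\|_*\ge r^{s/2}/\pi$.*

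*(b) For $s\le d$, let $\xi_s=\sup\{\langle Z,X\rangle:X\in\mathbb T_s,\|X\|_F\le1\}$. Then $\mathbb E\xi_s\le C_N\sqrt{sd+s^N}$ and $\operatorname{Var}\xi_s\le1$.*

*Proof.* The first bound in (a) follows from the second fact above. Since $\|G\|_F^2\le\|\mathcal M_S(G)\|\,\|\mathcal M_S(G)\|_*$, Cauchy–Schwarz gives
$$2/\pi\le(\mathbb E\|G\|_F)^2\le\mathbb E\|\mathcal M_S(G)\|\;\mathbb E\|\mathcal M_S(G)\|_*,$$
which proves the other bound.

For (b), the unit tensors in $\mathbb T_s$ have an $\epsilon$-net of size at most $(3(N+1)/\epsilon)^{s^N+Nsd}$ [4], [15]. Dudley's inequality bounds the mean. The Gaussian Poincaré inequality bounds the variance, since $\xi_s$ is 1-Lipschitz. ∎

**Lemma 2.** *Every scheme satisfies $m\le2\phi w^2$ and*
$$w\bar R(X)\ge\tfrac12\sqrt d\,\|\mathcal M_j(X)\|_*\qquad(X\in\mathbb T_r,\ j\in[N]).$$
*Consequently $\phi w^2=\kappa\rho^2w^2\ge\kappa\, rd/40$.*

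*Proof.* By (2), $R^*(Z)\ge\phi^{-1/2}\|P_{\mathbb A_\Theta}Z\|_F$. Taking expectations gives the first claim.

For all $g,h\in O(d)^N$ we have $|\langle Z,hX\rangle|\le R^*(gZ)R(ghX)$. Take square roots, average over $g$ and apply Cauchy–Schwarz. This gives $|\langle Z,hX\rangle|\le\bar R(X)\,\mathbb E_gR^*(gZ)$, and hence
$$\mathbb E\max_h\langle Z,hX\rangle\le w\bar R(X).$$

Write the singular value decomposition $\mathcal M_j(X)=\sum_{i\le r}\sigma_iu_iv_i^\top$. The vectors $z_i=\mathcal M_j(Z)v_i$ are independent standard Gaussians. Let $h$ act in mode $j$ only, sending the $u_i$ to the Gram–Schmidt orthonormalization of the $z_i$. Then $\langle hu_i,z_i\rangle$ has the $\chi_{d-i+1}$ distribution, whose mean is at least $\sqrt{d/\pi}\ge\sqrt d/2$. This proves the second claim. The last one follows from Lemma 1(a). ∎

The next lemma transfers (1) to the invariant norm $\bar R$, at a cost that depends on the subspaces only through $\phi$ and $m$.

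**Lemma 3.** *Let $0\ne\Theta\in\mathbb T_r$. Let $A$ be a random tensor with $\mathbb E\langle A,Y\rangle^2\le\beta\|Y\|_F^2$ for all $Y$. Then*
$$\mathbb E\bar R(\Theta+A)\ge\bar R(\Theta)+c_R\,\mathbb E\bar R(A)-2\sqrt{\phi m\beta}.$$

*Proof.* Fix $g$, and let $P$ project onto $\mathbb A_{g\Theta}$. Apply (1) to $(I-P)gA$ and use the triangle inequality twice:
$$R(g\Theta+gA)\ge R(g\Theta)+c_RR(gA)-2R(PgA). \tag{4}$$
By (2), $\mathbb E R(PgA)\le(\phi\,\mathbb E\|PgA\|_F^2)^{1/2}\le\sqrt{\phi m\beta}$. The resulting inequality no longer involves $P$, and we average it over $g$. ∎

## Appendix C. Proof of Theorem 1

Decomposability makes a norm nearly additive on well-separated tensors. We exhibit a sum of such tensors that also has a much cheaper decomposition.

Put $Q_k=r^{\min\{k,N-k\}}d^k$. For a word $x\in[q]^N$, let $e_x=e_{x_1}\otimes\cdots\otimes e_{x_N}$.

**Lemma 4.** *Let $q\ge2$ and $d\ge qr$. Let $x^1,\dots,x^M\in[q]^N$ have pairwise Hamming distance at least $k\ge1$, and let $a_i\in(0,1]$. Suppose that $\sum_ia_ie_{x^i}$ is a linear combination of real unit rank-one tensors whose coefficients have absolute sum $b$. If*
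$$\gamma:=\sum_{i=1}^Mc_R^{\,i-1}a_i-b>0,$$
*then $\kappa m\ge\gamma^2Q_k/(2^{k+4}M^4)$. For a scheme of block type, also $m\ge(d-r)^kr^{N-k}$.*

*Proof.* Embed $\mathbb R^r\otimes\mathbb R^q$ in $\mathbb R^d$, and let $G$ be a Gaussian core of order $N$. Define a linear map from $(\mathbb R^q)^{\otimes N}$ to $\mathbb V$ by
$$G[v_1\otimes\cdots\otimes v_N]=G\times_1(I_r\otimes v_1)\cdots\times_N(I_r\otimes v_N).$$
It sends each unit rank-one tensor into the $O(d)^N$-orbit of $G$. Put $\Theta_i=G[e_{x^i}]$ and $X_t=\sum_{i\ge t}a_i\Theta_i$. Then
$$\bar R(\Theta_i)=\bar R(G),\qquad\bar R(X_1)\le b\,\bar R(G). \tag{5}$$

Fix $t$. Almost surely the mode spaces of $\Theta_t$ are $\mathbb U_j=\mathbb R^r\otimes e_{x^t_j}$. Let $h$ fix each $\mathbb U_j$ pointwise and act on the spaces $\mathbb U_j^\perp$ by independent Haar orthogonal maps.

For $i>t$, the tensor $\Theta_i$ lies in the block $\mathbb V_S$ at $\Theta_t$, where $S=\{j:x^i_j\ne x^t_j\}$ has size at least $k$. Averaging the conjugates of an operator on $\mathbb U_j^\perp$ gives its trace times $I/(d-r)$. Up to isometry, the second-moment operator of $h\Theta_i$ on $\mathbb V_S$ is therefore
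$$(d-r)^{-|S|}\,I\otimes\mathcal M_S(G)^\top\mathcal M_S(G).$$
Its norm is $\beta_{ti}=(d-r)^{-|S|}\|\mathcal M_S(G)\|^2$. Since $d-r\ge r$, the quantity $(d-r)^sr^{\min\{s,N-s\}}$ is nondecreasing in $s$. Lemma 1(a) now gives
$$\mathbb E_G\sqrt{\beta_{ti}}\le2^{1+k/2}Q_k^{-1/2}.$$

Condition on $G$ and apply Lemma 3 to $a_t\Theta_t$ and $A=hX_{t+1}$. By Minkowski's inequality we may take $\sqrt\beta=\sum_{i>t}\sqrt{\beta_{ti}}$. Because $a_t\Theta_t+A=hX_t$, invariance of $\bar R$ yields
$$\bar R(X_t)\ge a_t\bar R(G)+c_R\bar R(X_{t+1})-2\sqrt{\phi m}\sum_{i>t}\sqrt{\beta_{ti}}.$$
Iterate over $t$, average over $G$ and use (5):
$$\gamma\rho\le4M^22^{k/2}\sqrt{\phi m/Q_k}.$$
This is the first claim.

Suppose the scheme has block type and $m<(d-r)^kr^{N-k}$. At a tensor of multilinear rank $(r,\dots,r)$, its subspace then contains no block with $|S|\ge k$. So $PgA=0$ in every use of (4), and the same argument gives $\gamma\rho\le0$, a contradiction. ∎

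**Poisson summation.** Let $q=2^a$ and identify $[q]$ with $\mathbb F_2^a$. Let $\mathcal C\subseteq(\mathbb F_2^a)^n$ be an additive code with $M$ words, where $n\le N$. The tensors
$$\chi_y=q^{-n/2}\sum_x(-1)^{x\cdot y}e_x$$
have rank one and form an orthonormal basis. Orthogonality of characters gives
$$\sum_{x\in\mathcal C}e_x=Mq^{-n/2}\sum_{y\in\mathcal C^\perp}\chi_y,\qquad|\mathcal C^\perp|=q^n/M.$$
Pad the words with zeros to length $N$. Lemma 4 then applies with $a_i=1$ and $b=q^{n/2}$. By Bernoulli's inequality,
$$M\ge2q^{n/2}\ \text{ and }\ c_R\ge1-\tfrac1{4M}\quad\Longrightarrow\quad\gamma\ge\tfrac34M-\tfrac12M=\tfrac14M. \tag{6}$$

**Case (a).** Take a power of two $q$ with $N\le q<2N$, so that $q\ge4$. Evaluate the polynomials over $\mathbb F_q$ of degree at most $\lfloor N/2\rfloor$ at $N$ distinct points. The resulting code has distance $k=\lceil N/2\rceil$ and size
$$M=q^{\lfloor N/2\rfloor+1}\ge\sqrt q\,q^{N/2}.$$
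Also $4M\le(2N)^N$, so (6) applies.

**Case (b).** Take the words $000,011,101,110$ in this order, with $k=2$. We have
$$e_{000}+\tfrac1{25}(e_{011}+e_{101}+e_{110})=\tfrac12\big(e_0+\tfrac15e_1\big)^{\otimes3}+\tfrac12\big(e_0-\tfrac15e_1\big)^{\otimes3}.$$
Thus $b=1.04^{3/2}<1.0606$, while $\sum_ic_R^{i-1}a_i\ge1+(0.7+0.49+0.343)/25>1.0613$.

**Conclusion.** In both cases $Q_k=Q$, and Lemma 4 gives $\kappa m\ge c_NQ$. By Lemma 2, $\phi w^2$ is at least $c_NQ/\kappa$ and at least $\kappa rd/40$. It is therefore at least their geometric mean. The claim for block type follows from the last part of Lemma 4 and $m\le2\phi w^2$.

For the converse, $\mathcal M_S(\Theta)$ has rank at most $r^{\lfloor N/2\rfloor}$. Let $\mathbb A_\Theta^\perp$ consist of the matrices whose row and column spaces are orthogonal to those of $\mathcal M_S(\Theta)$. Then (3) gives $c_R=1$. Elements of $\mathbb A_\Theta$ have rank at most $2r^{\lfloor N/2\rfloor}$, so we may take $\phi=2r^{\lfloor N/2\rfloor}$. Finally $w^2\le4d^{\lceil N/2\rceil}$, and Lemma 1(a) gives $\kappa\le2\pi^2$. ∎

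**Remark 3.** Suppose (1) is replaced by the printed condition $R(\Theta+A)\ge c_RR(\Theta)+R(A)$. The same proof then works with $\gamma=c_RM-b$. The code of case (a) makes this positive once $q\ge\max\{N,4/c_R^2\}$. Under that definition, Theorem 1 holds for *every* fixed $c_R>0$ and $d\ge qr$, with constants depending also on $c_R$.

## Appendix D. Proof of Theorem 2

### 1) The lower bound

Let $k=\lfloor\ell/10\rfloor$. If $k=0$, Lemma 2 suffices.

Otherwise, take a maximal binary linear code of length $10k\le N$ and distance at least $k$. By maximality, the Hamming balls of radius $k-1$ around its words cover the cube. Its size is thus at least $2^{10k}/(10e)^k>2^{5k}$, so it has a linear subcode of size $M=2^{5k+1}$.

Since $1-c_R\le2^{1-10k}\le1/(4M)$, (6) and Lemma 4 give $\kappa m\ge c_N(rd)^k$. Taking the geometric mean as above yields
$$\phi w^2\ge c_N(rd)^{(k+1)/2}\ge c_N(rd)^{\ell/20}.$$

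### 2) The complex nuclear norm and part (c)

Let $\|X\|_\pi$ be the least value of $\sum_i|\lambda_i|$ over decompositions $X=\sum_i\lambda_ix_i$ into *complex* unit rank-one tensors. Splitting the factors into real and imaginary parts shows that its width on $\mathbb V$ is at most $2^{N/2}\mathbb E\xi_1\le C_N\sqrt d$.

For $k\ge2$, let $\mathbb A^k_\Theta$ be the sum of the blocks with $|S|<k$. Expand each block into fibers, along a mode of $S$ when $S\neq\emptyset$. This writes any element of $\mathbb A^k_\Theta$ as a sum of at most $2^Nr^Nd^{k-2}$ orthogonal rank-one tensors. For this norm and these subspaces, therefore,
$$\phi\le2^Nr^Nd^{k-2},\qquad w^2\le C_Nd. \tag{7}$$

**Lemma 5.** *There are absolute constants $c_0>0$ and $k_0$ such that, for the blocks at any $\Theta$:*

*(a) $\|X\|_\pi\ge\|P_0X\|_\pi+c_0\|P_{\ge2}X\|_\pi$ for all $X$;*

*(b) $\|\Theta+A\|_\pi\ge\|\Theta\|_\pi+(1-e^{-\sqrt k/1000})\|A\|_\pi$ whenever $k\ge k_0$ and $A=P_{\ge k}A$.*

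*Proof.* All norms in this proof are $\|\cdot\|_\pi$. To bound a seminorm by this norm, it suffices to test complex unit rank-one tensors $x$.

Write $x=\bigotimes_j(u_j+v_j)$ with unit factors, where $u_j$ and $v_j$ lie in the complexifications of $\mathbb U_j$ and $\mathbb U_j^\perp$. Put $p_j=\|v_j\|_2^2$, $\nu=\sum_jp_j$ and $z^J=\sum_iz^iP_i$. Then $z^Jx=\bigotimes_j(u_j+zv_j)$, so
$$\|z^Jx\|=\prod_j\big(1+(|z|^2-1)p_j\big)^{1/2}\le e^{(|z|^2-1)\nu/2}. \tag{8}$$
Cauchy's estimate gives $\|P_ix\|\le t^{-i}e^{(t^2-1)\nu/2}$ for every $t>0$. Taking $t=1$ shows that each $P_i$ is a contraction. Taking $t=1/\sqrt2$ gives
$$\|P_0x\|\le e^{-\nu/4},\qquad\|P_1x\|\le\sqrt2\,e^{-\nu/4}. \tag{9}$$

If $0<\nu\le16$, take $t=8/\sqrt\nu$ and use $1-\|P_0x\|\ge1-e^{-\nu/2}\ge(1-e^{-8})\nu/16$. This gives
$$\|P_ix\|\le e^{32}\frac{\nu}{16}2^{-i}\le e^{33}2^{-i}(1-\|P_0x\|)\qquad(i\ge2), \tag{10}$$
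which also holds when $\nu=0$.

Part (a) follows with $c_0=e^{-33}$. For $\nu\le16$ use (10), and for $\nu>16$ use (9) and $\|P_{\ge2}x\|\le3$.

For (b), let $0<s\le1/20$, $H=I-\frac12e^{-sJ}$ and $\eta=e^{-1/(800s)}$. We claim that
$$\|Hx\|\le1+\eta-\tfrac14e^{-s\nu}. \tag{11}$$
If $\nu>(20s)^{-2}$, then (8) gives $\|e^{-sJ}x\|\le e^{-s\nu/2}\le\eta$, and (11) follows.

Otherwise consider the entire function $F(z)=e^{-z\nu}e^{zJ}x$. By (8), $\|F(z)\|\le e^{3\nu|z|^2}$ for $|z|\le1$. In particular $\|F(s)\|\le e^{3/400}$. Cauchy's estimate on the circle $|z|=20s$ gives $\|F(s)+F(-s)-2x\|\le2e^3/399$. With $\epsilon=\frac12e^{-s\nu}$,
$$Hx=(1-2\epsilon)x+\epsilon F(s)-\epsilon\big(F(s)+F(-s)-2x\big).$$
Hence $\|Hx\|\le1-\epsilon/2$, which proves (11).

By dominated convergence, we may fix an absolute integer $n$ with
$$e^{33}\sum_{i\ge2}2^{-i}(1-e^{-i}/2)^n\le1.$$
Put $L=P_{\ge2}H^n$ and $\tau=(1+\eta)^n$, and take $s$ small enough that $\tau\le2$. We claim that
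$$\|P_0X\|+\tau^{-1}\|LX\|\le\|X\|\quad\text{for all }X. \tag{12}$$

Again test on $x$. For $\nu\le16$, use (10) and $P_iH^n=(1-e^{-si}/2)^nP_i$. For $\nu>16$, note that (11) bounds the operator norm of $H$ by $1+\eta$, so $\|H^nx\|\le\tau-\frac14e^{-\nu/20}$. By (9),
$$\tau\|P_0x\|+\|Lx\|\le\tau-\tfrac14e^{-\nu/20}+(3+\sqrt2)e^{-\nu/4}\le\tau.$$

Finally, if $A=P_{\ge k}A$ with $k\ge2$, then
$$\|A-LA\|\le\sum_{i\ge k}\frac n2e^{-si}\|P_iA\|\le\frac nse^{-sk}\|A\|.$$
Apply (12) to $\Theta+A$ with $s=k^{-1/2}$. The coefficient of $\|A\|$ is at least $(1+e^{-\sqrt k/800})^{-n}(1-n\sqrt k\,e^{-\sqrt k})$. This proves (b) for large $k$. ∎

If $\ell=N$, parts (b) and (c) of the theorem follow from the Frobenius norm with $\mathbb A_\Theta=\mathbb V$, for which $\phi w^2\le d^N$. So assume that $1-c_R=2^{1-\ell}$. Part (c) then follows from Lemma 5(b) and (7), with $k=\lceil C_0\ell^2\rceil$ and $C_0$ large.

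### 3) A new norm and part (b)

We first find a norm with a very good constant but large width. We then reduce its width to $O(\sqrt d)$ at almost no cost in the constant.

Let $k=\lceil2\ell+2\rceil$ and $\mathbb A_\Theta=\mathbb A_\Theta^k$. By homogeneity it suffices to treat $\Theta=\bigotimes_ju_j$ with unit factors. Let $A=P_{\ge k}A$.

*Step 1.* Define $f(X)=\mathbb E_S\|\mathcal M_S(X)\|_*$, where $S$ is uniform over all subsets of $[N]$. Then $\|X\|_F\le f(X)\le\|X\|_\pi$.

Let $D_S$ project each mode $j\in S$ onto $u_j$. The matrices $\mathcal M_S(D_SA)$ and $\mathcal M_S(D_{S^c}A)$ have rank at most one, and $D_SD_{S^c}A=0$. Hence (3) gives
$$\|\mathcal M_S(\Theta+A)\|_*\ge1+\|\mathcal M_S(A)\|_*-\|D_SA\|_F-\|D_{S^c}A\|_F.$$
The map $D_S$ keeps the block $\mathbb V_I$ if $S\cap I=\emptyset$ and annihilates it otherwise. So $\mathbb E_S\|D_SA\|_F^2\le2^{-k}\|A\|_F^2$, and
$$f(\Theta+A)\ge1+c_1f(A),\qquad c_1=1-2^{1-k/2}\ge\frac{1+c_R}2. \tag{13}$$

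*Step 2.* Put $\eta=(1-c_R)/4$ and $\epsilon=\eta c_0/(N+1)$. Define, with all tensors real,
$$R(X)=\inf_{X=X_1+X_2}\Big\{\|X_1\|_\pi+(1+\eta)f(X_2)+\epsilon\|X_2\|_\pi\Big\}.$$
This norm lies between $\epsilon\|\cdot\|_\pi$ and $\|\cdot\|_\pi$. By (7), $\phi w^2\le C_N\epsilon^{-2}d^{k-1}$, and $k-1\le4\ell$. It remains to check (1).

Write $\Theta+A=X_1+X_2$. Let $1+\delta$ be the value of the expression in braces, and put $E=\eta f(X_2)+\epsilon\|X_2\|_\pi$. From (13) and $f\le\|\cdot\|_\pi$,
$$\delta\ge c_1f(A)+E.$$
From Lemma 5(a), $f(X_2)\ge\langle\Theta,X_2\rangle$ and $\langle\Theta,X_1+X_2\rangle=1$,
$$\delta\ge c_0\|P_{\ge2}X_1\|_\pi+E.$$

Now $A=P_{\ge2}X_1+X_2-(P_0+P_1)X_2$. The last term is a sum of at most $N+1$ orthogonal rank-one tensors, so its $\pi$-norm is at most $(N+1)f(X_2)$. Therefore
$$\epsilon\|A\|_\pi\le\eta c_0\|P_{\ge2}X_1\|_\pi+E.$$
Average the two bounds on $\delta$ with weights $1-\eta$ and $\eta$. Since $c_1(1-\eta)\ge c_R(1+\eta)$,
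$$\delta\ge(1-\eta)c_1f(A)+\epsilon\|A\|_\pi\ge c_R\big[(1+\eta)f(A)+\epsilon\|A\|_\pi\big]\ge c_RR(A).$$
Taking the infimum over decompositions and using $R(\Theta)\le1$ proves (1). ∎

## Appendix E. Proof of Theorem 3

### 1) The lower bound

Let $B_1,\dots,B_{r+1}$ be independent Gaussian cores of order $N-1$. Put $X_t=\sum_{i\le t}e_i\otimes B_i$ and $a_t=\mathbb E\bar R(X_t)$. We bound the increment $a_{r+1}-a_r$ from both sides.

The identity $X_{r+1}=\frac1r\sum_{i\le r+1}(X_{r+1}-e_i\otimes B_i)$ and the invariance of $\bar R$ give $a_{r+1}\le(1+1/r)a_r$. Since $X_r\in\mathbb T_r$, (2) gives $a_r\le\sqrt{\phi r}$. Hence
$$a_{r+1}-a_r\le\sqrt{\phi/r}.$$

Next condition on $X_r$. Apply Lemma 3 with $\Theta=X_r$ and $A=u\otimes B_{r+1}$, where $u$ is an independent uniform unit vector orthogonal to $e_1,\dots,e_r$. Here $\beta\le2/(dr^{N-1})$ and $m\le2\phi w^2$, so
$$a_{r+1}-a_r\ge c_Ra_1-\frac{4\phi w}{\sqrt{dr^{N-1}}}.$$

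Lemmas 1(a) and 2, applied in mode 2, give $wa_1\ge\sqrt{rd}/(2\pi)$. Combine the two displays and multiply by $w/c_R$:
$$\frac{\sqrt{rd}}{2\pi}\le\sqrt{\Gamma/r}+\frac{4\Gamma}{\sqrt{dr^{N-1}}}.$$
One term on the right is at least half the left side. Thus $\Gamma\ge\min\{r^2d/(16\pi^2),\ r^{N/2}d/(16\pi)\}$.

### 2) The upper bound

Let $f(X)=\sum_j\|\mathcal M_j(X)\|_*$, and define the norm
$$R(X)=\inf\Big\{\sum_if(X_i):X=\sum_iX_i,\ X_i\in\mathbb T_r\Big\}.$$
A tensor in $\mathbb T_{3r}$ splits into $3^N$ orthogonal tensors in $\mathbb T_r$. Hence
$$R(X)\le\Lambda\|X\|_F\ \text{ on }\mathbb T_{3r},\qquad\Lambda=N3^{N/2}\sqrt r. \tag{14}$$

*Decomposability.* Let $\mathbb W_j\subseteq\bigotimes_{i\ne j}\mathbb U_i$ be the row space of $\mathcal M_j(\Theta)$, and set
$$\mathbb A_\Theta=\mathbb V_\emptyset\oplus\bigoplus_j(\mathbb U_j^\perp\otimes\mathbb W_j).$$
Since $\dim\mathbb W_j\le r$, this space lies in $\mathbb T_{2r}$. So we may take $\phi=\Lambda^2$.

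Let $\Pi$ project onto $\mathbb A_\Theta^\perp$, and let $\Pi_j$ project onto $\mathbb U_j^\perp\otimes\mathbb W_j^\perp$. The space $\mathbb A_\Theta^\perp$ is the orthogonal sum of the blocks with $|S|\ge2$ and the spaces $\mathbb V_{\{j\}}\ominus(\mathbb U_j^\perp\otimes\mathbb W_j)$. Each summand lies in the range of some $\Pi_j$, so $\|\Pi X\|_F\le\sum_j\|\Pi_jX\|_F$.

Sum (3) over the modes, using the singular vectors of $\mathcal M_j(\Theta)$. This produces $Y\in\mathbb V_\emptyset$ with $\langle Y,\Theta\rangle=f(\Theta)\ge R(\Theta)$ and
$$f(X)\ge\langle Y,X\rangle+\|\Pi X\|_F\quad\text{for all }X.$$
For $X\in\mathbb T_r$ we have $\Pi X\in\mathbb T_{3r}$, so (14) gives $f(X)\ge\langle Y,X\rangle+\Lambda^{-1}R(\Pi X)$. The right side is sublinear in $X$, and is therefore at most $R(X)$ for every $X$. Taking $X=\Theta+A$ proves (1) with $c_R=1/\Lambda$.

*Width.* Let $X\in\mathbb T_r$, and let $\sigma_{j,1}\ge\sigma_{j,2}\ge\cdots$ be the singular values of $\mathcal M_j(X)$. Express $X$ in the bases of left singular vectors, so that its $i$-th slice in mode $j$ has Frobenius norm $\sigma_{j,i}$.

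For $0\le l\le\lceil\log_2r\rceil$, let $X^{(l)}$ keep the entries whose largest index lies in $(2^{l-1},2^l]$. Then $X=\sum_lX^{(l)}$ and $X^{(l)}\in\mathbb T_{2^l}$. Moreover $\|X^{(0)}\|_F\le f(X)$, and
$$\|X^{(l)}\|_F\le\sum_j2^{(l-1)/2}\sigma_{j,2^{l-1}}\qquad(l\ge1).$$
Since $\sum_{i\ge0}2^i\sigma_{j,2^i}\le2\sum_i\sigma_{j,i}$, we get $\sum_l2^{l/2}\|X^{(l)}\|_F\le4f(X)$. Therefore $R^*(Z)\le4\max_l2^{-l/2}\xi_{2^l}$. By Lemma 1(b),
$$w\le4\max_l2^{-l/2}\mathbb E\xi_{2^l}+4\sum_l2^{-l/2}\le C_N\sqrt{d+r^{N-1}}.$$
Thus $\Gamma=\Lambda^4w^2\le C_Nr^2(d+r^{N-1})$. ∎

## Appendix F. Proof of Corollary 1

The tensor $W=T_1^{-1}\sum_t\varepsilon_tX_t$ has a spherically symmetric law on $\mathbb V$. Given the contexts, it is Gaussian with mean squared norm $1/T_1$. Hence
$$\mathbb E R^*(W)=w\,\frac{\mathbb E\|W\|_F}{\mathbb E\|Z\|_F}\asymp\frac{w}{d^{N/2}\sqrt{T_1}}.$$
The expected bound is thus of order $T_1+T\sqrt{\Gamma/T_1}$. Its minimum has order $\Gamma^{1/3}T^{2/3}$. It is attained at $T_1\asymp\Gamma^{1/3}T^{2/3}$, a value between $\Gamma$ and $T$. The table follows from Theorems 1–3. ∎
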